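# Certainty-Equivalent Adaptive LQR under Fast Sampling: Stability on Large Polytopes with One Slowly Varying Unknown per Equation, and a Divergent Example with Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected least mean square filter, combined with the certainty-equivalent linear quadratic regulator, is known to be stable when the parameter set is sufficiently small. We ask whether, for a sampled continuous-time plant, a short sampling period can replace this restriction. The answer depends on how the parameters enter the dynamics. Suppose that each state equation contains at most one unknown linear combination of the parameters, and that these drift slowly on average in a pointwise stabilizable polytope of any size. For fast sampling, bounded disturbances and a small constant step size, we prove boundedness and a finite-gain $\ell^2$ estimate for the unmodified algorithm. If one equation contains two unknowns, this can fail. We construct a three-state plant with constant parameters on which the loop diverges from arbitrarily small initial states, for every step size and every sufficiently short sampling period $h$. On the same plant, the standard normalized filter produces transients that are exponentially large in $1/h$.

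**Keywords:** adaptive control, least mean square filter, linear quadratic regulator, sampled-data systems, large parametric uncertainty

## 1 Introduction

Adaptation is most valuable when the uncertainty is too large for a fixed controller. A particularly simple adaptive scheme estimates the model with a projected least mean square (LMS) filter and applies the linear quadratic regulator (LQR) of the current estimate. Bartos et al. (2025) proved that this loop is finite-gain $\ell^2$-stable if the diameter of the parameter set is small enough. Their simulations, however, succeed on a discretized quadrotor whose inertia is known only up to a factor of ten.

Sampling suggests an explanation. With sampling period $h$, all candidate discrete-time models lie within $O(h)$ of each other, and the estimator makes many updates before the state changes appreciably. Against this, the Riccati matrix grows like $1/h$, so the small-diameter theorem does not settle the matter.

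This paper asks whether sampling fast enough makes the diameter condition unnecessary.

### 1.1 Related Work

**LMS-based certainty equivalence:** The closest result is that of Bartos et al. (2025), which allows arbitrary parameter variation inside a sufficiently small set. Köhler (2026) combines the same estimator with predictive control of nonlinear systems. There, arbitrarily large uncertainty is admissible for open-loop stable plants, while unstable plants require small uncertainty. Neither result covers unstable plants with a large parameter set.

**Other estimators:** Normalized estimators are known to handle large convex sets and slow variation (Kreisselmeier, 1986; Middleton and Goodwin, 1988). Miller and Shahab (2018) obtain exponential stability and a bounded noise gain for a given class of discrete-time plants, and Yu et al. (2023) obtain boundedness by convex body chasing. We keep the constant step size and study uniformity in the sampling period.

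**Instability in adaptive control:** Feuer et al. (1978) found unbounded solutions of an error system from model reference adaptive control, and Rohrs et al. (1985) exhibited instability caused by unmodeled dynamics. Our example has an exact model structure, full state measurement, bounded estimates and no noise. It builds on the fact that a time-varying system can be unstable although all its frozen versions are stable (Markus and Yamabe, 1960). Here the estimator itself generates the time variation.

**Products of projections:** Sakai (1995) bounded the squared displacement under a product of projections by the decrease of the squared norm, for quasi-periodic orderings. Kirchheim et al. (2009) treated arbitrary orderings in finite dimension. Related results for finite families are due to Meshulam (1996), Güntürk and Thao (2019), and Bauschke and Tung (2025). Our Proposition 2 is an inequality of Sakai's type that accommodates simultaneous steps, a polytopic constraint, noise and a moving target. Our example uses the complementary, well-known fact that projections onto a slowly turning line rotate a vector with little loss of length.

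### 1.2 Contributions

Theorem 4 removes the diameter condition for the unmodified algorithm under fast sampling and a small step size. It needs a pointwise stabilizable polytope, bounded disturbances, slow average drift, and a structural condition that holds whenever each state equation has at most one unknown. It needs no excitation, matching condition, open-loop stability or stabilizing initial gain. The linearized quadrotor of Bartos et al. (2025) has the required structure.

Theorem 5 shows that "one unknown per equation" cannot be replaced by "two". In that example no step size helps, however fast the plant is sampled. The standard normalization gives no transient bound that is uniform in $h$ either. Finally, Proposition 6 shows that the sampling requirement cannot be dropped, even for a scalar plant.

### 1.3 Outline and Notation

**Outline:** Section 2 states the assumptions, and Section 3 gives the stability result. Section 4 treats the quadrotor and the two counterexamples, and Section 5 concludes. The proofs are collected in Appendix A.

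**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_S^2=x^\top Sx$. The Euclidean projection onto $\Theta$ is $\Pi_\Theta$, the diameter of $\Theta$ is $d$, and $\Delta\theta_k=\theta_{k+1}-\theta_k$. Polytopes are compact and convex.

## 2 Problem Setup

For a sampling period $h>0$, consider

$$
x_{k+1}=x_k+h\big(A(\theta_k)x_k+B(\theta_k)u_k+w_k+r_k\big). \tag{1}
$$

The state $x_k\in\mathbb R^n$ is measured, $u_k\in\mathbb R^m$ is the input, and $\theta_k\in\mathbb R^p$ is unknown. The signal $w_k$ is a disturbance and $r_k$ is a model error.

**Assumption 1 (Disturbances and model error).** For all $k$, $\|w_k\|\le \bar W$ and $\|r_k\|\le\rho(\|x_k\|+\|u_k\|)$.

The forward Euler model has $\rho=0$. Exact zero-order-hold sampling, with the parameter held over each period, has $\rho=O(h)$.

**Assumption 2 (Parameters).** All $\theta_k$ lie in a known polytope $\Theta$. The maps $A,B$ are known and affine. For every $\theta\in\Theta$, the pair $(A(\theta),B(\theta))$ is stabilizable in continuous time.

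Stabilizability is an open condition, so every compact convex set of stabilizable parameters is contained in such a polytope.

**Assumption 3 (Average drift).** There are $V,\delta\ge0$ such that

$$
\sum_{k=s}^{t-1}\|\Delta\theta_k\|\le V+\delta h(t-s)\qquad\text{for all } 0\le s\le t .
$$

Thus $\delta$ is a rate per unit of physical time, and $V$ allows for jumps. Summable variation corresponds to $\delta=0$.

The regressor $D(x,u)\in\mathbb R^{n\times p}$, which is linear in $(x,u)$, is defined by

$$
A(\theta)x+B(\theta)u=A(0)x+B(0)u+D(x,u)\theta .
$$

**Assumption 4 (Finitely many directions).** There are unit vectors $a_1,\dots,a_N\in\mathbb R^p$ such that, for every $(x,u)$, the matrix $D(x,u)^\top D(x,u)$ is a nonnegative linear combination of the matrices $a_ia_i^\top$.

By the *number of unknowns in equation $i$* we mean the dimension of the range of the linear map from $(x,u)$ to the $i$-th row of $D(x,u)$. If this number is at most one for every $i$, each row is a scalar multiple of a fixed vector, and Assumption 4 holds. Different equations may share parameters, and parameters may enter both $A$ and $B$.

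## 3 The Adaptive Loop under Fast Sampling

We apply Algorithm 1 of Bartos et al. (2025), without modification, to the model $(I+hA(\theta),hB(\theta))$.

### 3.1 Model Learner

Let $\hat\theta_k$ be the estimate, with $\hat\theta_0\in\Theta$. Set

$$
D_k=D(x_k,u_k),\qquad \varphi_k=\hat\theta_k-\theta_k,\qquad e_k=-D_k\varphi_k,\qquad \tilde w_k=w_k+r_k .
$$

The discrete-time regressor is $hD_k$, and the measured state differs from its one-step prediction by $h(e_k+\tilde w_k)$. The projected LMS update with step size $\mu>0$ is therefore

$$
\hat\theta_{k+1}=\Pi_\Theta\big[\hat\theta_k+\mu h^2D_k^\top(e_k+\tilde w_k)\big]. \tag{2}
$$

We abbreviate $E_k=\mu h^2\|e_k\|^2$ and $\xi_k=\mu h^2D_k^\top\tilde w_k$.

### 3.2 Policy Update

Fix weights $Q,R\succ0$, and let $K_h(\theta)$ be the discrete-time LQR gain of $(I+hA(\theta),hB(\theta))$. The input is

$$
u_k=K_h(\hat\theta_k)x_k. \tag{3}
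$$

With $F_h(\theta)=A(\theta)+B(\theta)K_h(\theta)$, the state obeys

$$
x_{k+1}=\big(I+hF_h(\hat\theta_k)\big)x_k+h(e_k+\tilde w_k). \tag{4}
$$

### 3.3 Closed-loop Analysis

We start from the standard LMS energy inequality; see Bartos et al. (2025) and the references there.

**Proposition 1 (LMS energy bound).** *Let Assumption 2 hold, and let $\mu h^2\|D_k\|^2\le1$ for $s\le k<t$. Then*

$$
\sum_{k=s}^{t-1}E_k\le\|\varphi_s\|^2+\sum_{k=s}^{t-1}\big(\mu h^2\|\tilde w_k\|^2+2d\|\Delta\theta_k\|\big). \tag{5}
$$

*Proof.* The projection is nonexpansive, so

$$
\|\hat\theta_{k+1}-\theta_k\|^2\le\|\varphi_k\|^2-2\mu h^2e_k^\top(e_k+\tilde w_k)+\mu h^2\|e_k+\tilde w_k\|^2=\|\varphi_k\|^2-E_k+\mu h^2\|\tilde w_k\|^2 .
$$

Replacing $\theta_k$ by $\theta_{k+1}$ on the left adds at most $2d\|\Delta\theta_k\|$. Summing gives (5). ∎

Without noise, one update moves the estimate by at most $\sqrt{E_k}$. Over $\ell$ steps, this bounds the displacement by $(\ell\sum E_k)^{1/2}$. That is too weak here, because one unit of time contains $1/h$ steps. Assumption 4 eliminates the factor $\ell$.

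**Proposition 2 (Displacement bound).** *Let Assumptions 2 and 4 hold. There is $L>0$, depending only on $\Theta$ and $a_1,\dots,a_N$, such that whenever $\mu h^2\|D_k\|^2\le1$ for $s\le k<t$,*

$$
\|\hat\theta_t-\hat\theta_s\|\le L\left[\Big(\sum_{k=s}^{t-1}E_k\Big)^{1/2}+\sum_{k=s}^{t-1}\big(\|\xi_k\|+\|\Delta\theta_k\|\big)\right]. \tag{6}
$$

*Proof.* See Appendix A.2. ∎

The controller tolerates arbitrary motion of the estimate within a small neighborhood, uniformly in $h$.

**Lemma 3 (Uniform local decay).** *Let Assumption 2 hold. There are $h_1,\alpha,\eta>0$ and $C_0\ge3$ with the following properties. The gain $K_h(\theta)$ is well defined for $0<h\le h_1$ and extends continuously to $[0,h_1]\times\Theta$. If $0<h\le h_1$ and $\theta^1,\dots,\theta^\ell\in\Theta$ lie within $\eta$ of $\theta^1$, then*

$$
\big\|(I+hF_h(\theta^\ell))\cdots(I+hF_h(\theta^1))\big\|\le C_0e^{-2\alpha h\ell}. \tag{7}
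$$

*Proof.* See Appendix A.3. ∎

These three estimates yield the stability theorem.

**Theorem 4 (Stability for polytopes of any diameter).** *Let Assumptions 2 and 4 hold. There is $\delta_0>0$, depending only on $(A,B,\Theta,Q,R)$, such that for every $V\ge0$ there are $h_0,\rho_0,\gamma_0,M,C>0$ with the following property. Suppose that Assumptions 1 and 3 hold with $\rho\le\rho_0$ and $\delta\le\delta_0$, that $0<h\le h_0$, and that*

$$
\mu h\,(\|x_0\|^2+\bar W^2)\le\gamma_0. \tag{8}
$$

*Then, for every $\hat\theta_0\in\Theta$, the closed loop (1)–(3) satisfies:*

*a) $\mu h\|x_k\|^2\le M$ for all $k$, so the state and the input are bounded;*

*b) for all $T\ge0$,*

$$
h\sum_{k=0}^{T}\|x_k\|^2\le C\left[\|x_0\|^2+h\sum_{k=0}^{T-1}\|w_k\|^2+\frac1{\mu h}\Big(\|\varphi_0\|^2+\sum_{k=0}^{T-1}\|\Delta\theta_k\|\Big)\right]. \tag{9}
$$

*Proof.* See Appendix A.4. ∎

For summable parameter variation, (9) is finite-gain $\ell^2$-stability with respect to disturbances bounded by $\bar W$. The gain $C$ does not depend on $h$, $\mu$, $x_0$ or $\bar W$.

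### 3.4 Discussion

Part a) explains the role of sampling. Before the estimator reacts, an incorrect gain can let $\|x_k\|^2$ grow to order $1/(\mu h)$. The LMS update overshoots only when $\|x_k\|^2$ reaches order $1/(\mu h^2)$. Reducing $\mu$ raises both levels by the same factor, whereas reducing $h$ separates them.

Theorem 4 complements the small-diameter theorem and does not contain it, since it restricts the drift and the regressor. Its constants are also conservative: the period $h_0$ given by the proof is exponentially small in $d^2$ and $V$.

Assumption 4 enters only through Proposition 2. Without it, the estimate can circle the true parameter while making almost no prediction error. Section 4.2 turns this motion into instability.

## 4 Examples

### 4.1 The Planar Quadrotor

In the linearized quadrotor of Bartos et al. (2025), the parameters enter the system matrices through

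$$
\dot v^z=-[\theta]_1\psi+(u_1+u_2)/m,\qquad \dot\omega=l[\theta]_2(u_1-u_2),
$$

with mass $m$, arm length $l$ and $\Theta=[-10,10]\times[50,500]$. Each equation has one unknown, so Assumption 4 holds.

The differential thrust controls the integrator chain $\omega\to\psi\to v^x\to p^x$. The total thrust can cancel $[\theta]_1\psi$ and controls $v^z\to p^z$. Hence Assumption 2 holds as well. The additive wind force is a bounded disturbance.

Theorem 4 therefore covers this entire parameter box, for sufficiently fast sampling, slow average drift and a small step size. It does not certify the particular values $h=0.1$ and $\mu=50$ used in those simulations, or the nonlinear model.

### 4.2 Two Unknowns in One Equation

Let $x=(z,y)\in\mathbb R^2\times\mathbb R$, $u\in\mathbb R^2$, $\Theta=[-40,40]^2$, and

$$
A(\theta)=\begin{bmatrix}I+J&-(I-2J)\theta\\ \theta^\top&-4\end{bmatrix},\qquad
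B=\begin{bmatrix}\varepsilon I\\0\end{bmatrix},\qquad
J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}. \tag{10}
$$

For $\varepsilon>0$, the only possible uncontrollable eigenvalue is $-4$, so Assumption 2 holds. The first two equations have one unknown each, and the third has two.

**Theorem 5 (Divergence for every step size).** *For any $Q,R\succ0$ there are $\varepsilon,h_*>0$ such that the following holds for all $0<h\le h_*$ and all $\mu>0$. Consider (1) and (10) with $\theta_k\equiv0$, $w_k\equiv r_k\equiv0$ and $\hat\theta_0=(40,0)$.*

*a) Under (2)–(3), every neighborhood of the origin contains a nonempty open set of initial states from which $\|x_k\|\to\infty$ exponentially.*

*b) If $\mu$ in (2) is replaced by the normalized step $\mu/(1+\mu\|hD_k\|^2)$, there are arbitrarily small initial states for which*

$$
\sup_k\ \mu h\|x_k\|^2\ge e^{1/(25h)} .
$$

*Proof.* See Appendix A.5. ∎

The true plant contains an unstable spiral, but every model with $\|\theta\|\ge5$ is open-loop stable. While the estimate stays in that region, the LQR barely acts and the spiral grows. The growing regressor makes the filter fast. The estimate then stays nearly orthogonal to $z_k$ and is carried around the true parameter, losing little of its length. Eventually the unnormalized update overshoots, and from then on it cannot bring the estimate closer to the truth.

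Choosing $\mu$ after $x_0$ and $\bar W$ does not help. From $x_0=0$, one arbitrarily small disturbance $w_0$ reaches a state from part a) and leaves the estimate unchanged.

### 4.3 Slow Sampling

**Proposition 6 (The sampling condition cannot be dropped).** *Let $A(\theta)=\theta-1$, $B=1$, $h=1$ and $\Theta=[-5,5]$. Let $\theta_k\equiv0$, $w_k\equiv r_k\equiv0$ and $\hat\theta_0=5$. For all $Q,R,\mu>0$, there are arbitrarily small initial states from which the loop (1)–(3) diverges.*

*Proof.* See Appendix A.6. ∎

## 5 Conclusion and Outlook

For slowly drifting parameters in a pointwise stabilizable polytope, fast sampling replaces the small-diameter condition when the regressor has finitely many directions. A single equation with two unknowns can already make the loop diverge for every step size. We do not claim that every plant violating Assumption 4 is unstable, and a plant-by-plant criterion remains open. Practical bounds on the admissible sampling period would also be valuable.

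## Appendix A. Technical Proofs

### A.1 Preliminaries

We use the error bound of Hoffman (1952). For a consistent finite system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times the largest constraint violation at that point. The constant depends on the coefficient matrices but not on the right-hand sides.

For $\mathcal I\subseteq\{1,\dots,N\}$ and $\theta\in\Theta$, define

$$
\Theta_{\mathcal I}(\theta)=\{\theta'\in\Theta:\ a_i^\top(\theta'-\theta)=0\text{ for all }i\in\mathcal I\}.
$$

This set contains $\theta$, and there are finitely many index sets. Hence a single $H\ge1$ satisfies

$$
\operatorname{dist}\big(\theta',\Theta_{\mathcal I}(\theta)\big)\le H\max_{i\in\mathcal I}|a_i^\top(\theta'-\theta)|\qquad\text{for all }\mathcal I\text{ and all }\theta,\theta'\in\Theta, \tag{11}
$$

where an empty maximum is zero.

### A.2 Proof of Proposition 2

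By Assumption 4,

$$
G_k:=\mu h^2D_k^\top D_k=\sum_i\lambda_{i,k}a_ia_i^\top,\qquad \lambda_{i,k}\ge0 .
$$

We have $G_k\preceq I$, $E_k=\sum_i\lambda_{i,k}(a_i^\top\varphi_k)^2$ and $\hat\theta_{k+1}=\Pi_\Theta[\hat\theta_k-G_k\varphi_k+\xi_k]$.

Let $b$ be any positive number at least as large as the bracket in (6). Among the $N+1$ disjoint intervals $\big((7H)^jb,(7H)^{j+1}b\big]$, $0\le j\le N$, one contains none of the $N$ numbers $|a_i^\top\varphi_s|$. Write it as $(\tau,7H\tau]$, so that $b\le\tau\le(7H)^Nb$. Set $\mathcal I=\{i:|a_i^\top\varphi_s|\le\tau\}$.

We construct reference points $\bar\theta_k\in\Theta_{\mathcal I}(\theta_k)$. By (11), we can choose $\bar\theta_s$ with $\|\bar\theta_s-\hat\theta_s\|\le H\tau$. For $i\in\mathcal I$ we have $|a_i^\top(\bar\theta_k-\theta_{k+1})|\le\|\Delta\theta_k\|$. Hence (11) also allows us to choose $\bar\theta_{k+1}$ with

$$
\|\bar\theta_{k+1}-\bar\theta_k\|\le H\|\Delta\theta_k\| .
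$$

We prove by induction that $\|\hat\theta_l-\hat\theta_s\|\le5H\tau$ for $s\le l\le t$. Suppose this holds for all indices $k$ with $s\le k<l$. For these indices, $\|\varphi_k-\varphi_s\|\le5H\tau+b\le6H\tau$, and so $|a_i^\top\varphi_k|\ge\tau$ for $i\notin\mathcal I$.

Split $G_k=G_k'+G_k''$, where $G_k'$ collects the terms with $i\in\mathcal I$. Then

$$
G_k'\varphi_k=G_k'(\hat\theta_k-\bar\theta_k),\qquad \|I-G_k'\|\le1,\qquad
\|G_k''\varphi_k\|\le\sum_{i\notin\mathcal I}\lambda_{i,k}|a_i^\top\varphi_k|\le \frac{E_k}\tau .
$$

Since $\bar\theta_k\in\Theta$ and the projection is nonexpansive,

$$
\|\hat\theta_{k+1}-\bar\theta_{k+1}\|\le\|\hat\theta_k-\bar\theta_k\|+\frac{E_k}{\tau}+\|\xi_k\|+H\|\Delta\theta_k\| .
$$

Summing gives $\|\hat\theta_l-\bar\theta_l\|\le H\tau+b^2/\tau+Hb\le3H\tau$. Therefore $\|\hat\theta_l-\hat\theta_s\|\le3H\tau+Hb+H\tau\le5H\tau$, which closes the induction. Letting $b$ decrease to the bracket proves (6) with $L=5H(7H)^N$. ∎

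### A.3 Proof of Lemma 3

Write the discrete-time Riccati matrix as $S/h$ and omit the argument $\theta$. The Riccati equation and the gain become

$$
0=Q+A^\top S+SA+hA^\top SA-(I+hA)^\top SB(R+hB^\top SB)^{-1}B^\top S(I+hA), \tag{12}
$$

$$
K_h=-(R+hB^\top SB)^{-1}B^\top S(I+hA). \tag{13}
$$

At $h=0$, (12) is the continuous-time Riccati equation, which has a unique positive definite solution $S_0(\theta)$. There, the derivative of the right-hand side with respect to $S$ is $X\mapsto F_0^\top X+XF_0$. This map is invertible because $F_0$ is Hurwitz.

The implicit function theorem gives a continuous positive definite solution of (12) near each point $(0,\theta)$. Since $Q\succ0$, a positive definite solution is a Lyapunov matrix for its own closed loop, so it is the unique stabilizing solution. The local solutions therefore agree. By compactness of $\Theta$, the gain (13) is continuous on $[0,h_1]\times\Theta$ for some $h_1>0$.

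Next, $F_0^\top S_0+S_0F_0\preceq-Q$ on $\Theta$. By uniform continuity, we can reduce $h_1$ and choose $\eta>0$ so that

$$
F^\top S+SF+hF^\top SF\preceq-Q/2\qquad\text{for } F=F_h(\theta'),\ S=S_0(\theta),
$$

whenever $h\le h_1$ and $\theta,\theta'\in\Theta$ satisfy $\|\theta'-\theta\|\le\eta$. With $\alpha=\lambda_{\min}(Q)/(8\max_\Theta\|S_0\|)$, this gives

$$
\|(I+hF)x\|_S^2\le(1-4\alpha h)\|x\|_S^2\le e^{-4\alpha h}\|x\|_S^2 .
$$

Iterating with $S=S_0(\theta^1)$ proves (7), where $C_0\ge3$ bounds the square root of the condition number of $S_0$ on $\Theta$. ∎

### A.4 Proof of Theorem 4

We fix the constants, prove a) by induction on time, and then sum the resulting estimate to obtain b). Write $\gamma=\mu h$.

**Constants.** By Lemma 3, there is $c\ge1$ such that $\|D(x,u)\|\le c\|x\|$ and $\|x\|+\|u\|\le c\|x\|$ whenever $u=K_h(\theta)x$, $h\le h_1$ and $\theta\in\Theta$. Choose $\kappa>0$ with $L(\sqrt\kappa+\kappa)\le\eta$, and set

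$$
\nu=\min\Big\{1,\frac{\alpha\kappa}{\ln C_0}\Big\},\qquad \delta_0=\frac{\nu}{4d+2},\qquad \beta=\frac2\alpha .
$$

These do not depend on $V$. Next, set

$$
\Omega=d^2+(2d+1)V,\qquad C_1=C_0^{1+\Omega/\kappa},\qquad M=3C_1^2(1+\beta\Omega+2\beta^2).
$$

Choose $\epsilon_0\in(0,1]$ with $\epsilon_0^2+c\sqrt M\epsilon_0\le\nu/2$, and let

$$
h_0=\min\Big\{h_1,\frac1\alpha,\frac1{c^2M}\Big\},\qquad \gamma_0=\frac{\epsilon_0^2}4,\qquad \rho_0=\frac{\epsilon_0}{2c\sqrt M}.
$$

For $h\le h_0$, the number $q=e^{-\alpha h}$ satisfies $h/(1-q)\le\beta$.

**Induction hypothesis.** By (8), $\gamma\|x_0\|^2\le1\le M$. Fix $t\ge1$ and suppose that $\gamma\|x_k\|^2\le M$ for all $k<t$. For these $k$,

$$
\mu h^2\|D_k\|^2\le hc^2M\le1,\qquad
\sqrt\gamma\,\|\tilde w_k\|\le\frac{\epsilon_0}2+c\rho_0\sqrt M=\epsilon_0,\qquad
\|\xi_k\|\le hc\sqrt M\epsilon_0 .
$$

Propositions 1 and 2 therefore apply up to time $t$. Let $\chi_k=E_k+\|\xi_k\|+\|\Delta\theta_k\|$. By (5) and Assumption 3,

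$$
\sum_{k=s}^{l-1}\chi_k\le\Omega+\nu h(l-s),\qquad 0\le s\le l\le t. \tag{14}
$$

**Transition matrix.** Let $\Phi(l,s)$ be the transition matrix of $I+hF_h(\hat\theta_k)$. Partition $\{s,\dots,l-1\}$ into consecutive blocks. Each block ends at the first index at which its sum of $\chi_k$ exceeds $\kappa$, or at $l-1$. There are at most $1+\kappa^{-1}\sum_{k=s}^{l-1}\chi_k$ blocks.

If $k$ belongs to a block that starts at $k_0$, then $\sum_{j=k_0}^{k-1}\chi_j\le\kappa$. Hence (6) gives $\|\hat\theta_k-\hat\theta_{k_0}\|\le\eta$, and (7) applies to each block. By (14) and the choice of $\nu$,

$$
\|\Phi(l,s)\|\le C_0^{\,1+(\Omega+\nu h(l-s))/\kappa}\,e^{-2\alpha h(l-s)}\le C_1q^{\,l-s},\qquad 0\le s\le l\le t .
$$

**Part a).** Variation of constants in (4) and the Cauchy–Schwarz inequality give

$$
\|x_t\|^2\le3C_1^2\Big[q^t\|x_0\|^2+\beta h\sum_{k=0}^{t-1}q^{t-1-k}\big(\|e_k\|^2+\|\tilde w_k\|^2\big)\Big]. \tag{15}
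$$

Using $q^j=(1-q)\sum_{\ell>j}q^{\ell-1}$ and (14), we find

$$
\sum_{j=0}^{t-1}q^jE_{t-1-j}=(1-q)\sum_{\ell\ge1}q^{\ell-1}\sum_{j<\min\{\ell,t\}}E_{t-1-j}\le\Omega+\frac{\nu h}{1-q}\le\Omega+\beta .
$$

Since $\gamma h\|e_k\|^2=E_k$ and $\gamma\|\tilde w_k\|^2\le1$, multiplying (15) by $\gamma$ yields

$$
\gamma\|x_t\|^2\le3C_1^2\big[1+\beta(\Omega+\beta)+\beta^2\big]=M .
$$

This closes the induction. In particular, (15) holds for every $t$.

**Part b).** Multiply (15) by $h$, sum over $0\le t\le T$, and insert (5):

$$
h\sum_{k=0}^T\|x_k\|^2\le3C_1^2\beta\|x_0\|^2+3C_1^2\beta^2\Big[\frac{\|\varphi_0\|^2}\gamma+2h\sum_{k<T}\|\tilde w_k\|^2+\frac{2d}\gamma\sum_{k<T}\|\Delta\theta_k\|\Big].
$$

Now use $\|\tilde w_k\|^2\le2\|w_k\|^2+2c^2\rho_0^2\|x_k\|^2$. The resulting coefficient of $h\sum\|x_k\|^2$ on the right is

$$
12C_1^2\beta^2c^2\rho_0^2\le2Mc^2\rho_0^2\le\tfrac12 .
$$

Absorbing this term into the left-hand side proves (9). ∎

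### A.5 Proof of Theorem 5

**Step 1: Distant models produce little control.** Let $\mathcal A=\{\theta\in\Theta:\|\theta\|\ge5\}$. Planar rotations commute with $J$, so the spectrum of $A(\theta)$ depends only on $\|\theta\|$. Computing at $\theta=(\|\theta\|,0)$ gives

$$
\det(\lambda I-A(\theta))=(\lambda+4)(\lambda^2-2\lambda+2)+\|\theta\|^2(\lambda+1)=\lambda^3+2\lambda^2+(\|\theta\|^2-6)\lambda+\|\theta\|^2+8 .
$$

By the Routh criterion, this polynomial is Hurwitz if $\|\theta\|^2>20$. Hence the solution $X(\theta)\succ0$ of $A^\top X+XA=-2I$ satisfies $\|X\|\le\bar X$ on the compact set $\mathcal A$, for some $\bar X$.

Choose $h_*\le1/200$ so that $h_*\|A\|\le1$ and $h_*\|A^\top XA\|\le1$ on $\mathcal A$. For $h\le h_*$ we then have $(I+hA)^\top X(I+hA)-X\preceq-hI$ on $\mathcal A$. Comparing the optimal cost with that of the zero input shows that the solution of (12) satisfies $S\preceq\|Q\|X$. By (13),

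$$
\|K_h(\theta)\|\le2\varepsilon\|R^{-1}\|\,\|Q\|\,\bar X\qquad\text{on }\mathcal A .
$$

Fix $\varepsilon>0$ with $2\varepsilon^2\|R^{-1}\|\|Q\|\bar X\le1/20$. Reduce $h_*$, if necessary, so that Lemma 3 applies to this plant.

**Step 2: The closed-loop equations.** The true dynamics are

$$
y_{k+1}=(1-4h)y_k,\qquad z_{k+1}=z_k+h\big((I+J)z_k+\varepsilon u_k\big).
$$

For $z_k\ne0$, define

$$
v_k=z_k/\|z_k\|,\qquad s_k=\mu h^2\|z_k\|^2,\qquad \pi_k=v_k^\top\hat\theta_k .
$$

Suppose that $\hat\theta_k\in\mathcal A$ and $|y_k|\le\|z_k\|$. Then $\|\varepsilon u_k\|\le\|z_k\|/10$. The components of $z_{k+1}/\|z_k\|$ along $v_k$ and $Jv_k$ thus lie in $[1+0.9h,1+1.1h]$ and $[0.9h,1.1h]$, respectively. Consequently,

$$
(1+1.8h)s_k\le s_{k+1}\le2s_k,\qquad \|v_{k+1}-v_k\|\le1.1h. \tag{16}
$$

Until Step 6, take $y_0=0$, so that $y_k\equiv0$. Both estimators then have the form

$$
\hat\theta_{k+1}=\Pi_\Theta\big[(I-\sigma_kv_kv_k^\top)\hat\theta_k\big],
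$$

with $\sigma_k=s_k$ in part a) and $\sigma_k=s_k/(1+s_k)$ in part b). As long as all $\sigma_k\le2$, the estimate stays in the disc of radius $40$, and the projection is inactive. In this regime, if $\hat\theta_k\in\mathcal A$,

$$
\|\hat\theta_{k+1}\|^2=\|\hat\theta_k\|^2-\sigma_k(2-\sigma_k)\pi_k^2,\qquad
|\pi_{k+1}-(1-\sigma_k)\pi_k|\le1.1h\|\hat\theta_k\|. \tag{17}
$$

**Step 3: Small amplitudes.** Fix any value of $\|z_0\|$ with $0<s_0<2h$. Let $k_*$ be the first index with $s_k\ge2h$.

Let $k\le k_*$, and suppose that $\hat\theta_j\in\mathcal A$ for all $j<k$. For these $j$ we have $\sigma_j\le0.01$, and (16) gives

$$
\sum_{j<k}\sigma_j\le2h\,\frac{1+1.8h}{1.8h}<1.13 .
$$

Therefore

$$
\|\hat\theta_k\|\ge40\prod_{j<k}(1-\sigma_j)\ge40e^{-1.13/0.99}>12 .
$$

By induction, this holds for all $k\le k_*$. By (16), $k_*$ is finite, and $s_{k_*}<4h$. Write $\vartheta=\|\hat\theta_{k_*}\|>12$.

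**Step 4: Choice of the initial direction.** We claim that some direction of $z_0$ gives

$$
|\pi_{k_*}|\le2h\vartheta. \tag{18}
$$

Suppose not. Since $(1-4h)\,2h>1.1h$, (17) shows that $\pi_{k_*}$ and $\pi_{k_*+1}$ have the same nonzero sign, for every direction.

At each fixed time, the trajectory depends continuously on $z_0$. The strict inequalities $s_j<2h$ for $j<k_*$, and $s_{k_*+1}>2h$, persist under small changes of direction. The stopping index of a nearby direction is thus $k_*$ or $k_*+1$. It follows that the sign of $\pi$ at the stopping index is locally constant on the circle of directions, and hence constant.

However, replacing $z_0$ by $-z_0$ leaves every $s_k$ and $\hat\theta_k$ unchanged and reverses every $\pi_k$. This contradiction proves the claim. Fix a direction satisfying (18).

**Step 5: Intermediate amplitudes.** Let $j\ge k_*$. Suppose that $\sigma_j\le2$ and that $\hat\theta_i\in\mathcal A$ for all $i\le j$. In part b), suppose also that $j-k_*\le1/(40h^2)$. We show that $\|\hat\theta_{j+1}\|>6$.

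For $k_*\le i<j$, we have $0<\sigma_i<2$ by (16), and $\|\hat\theta_i\|\le\vartheta$ by (17). Put $b_i=\min\{\sigma_i,2-\sigma_i\}\in(0,1]$. Then $|\pi_{i+1}|\le(1-b_i)|\pi_i|+1.1h\vartheta$, and convexity of the square gives

$$
\pi_{i+1}^2\le(1-b_i)\pi_i^2+\frac{1.21h^2\vartheta^2}{b_i} .
$$

Sum this over $k_*\le i<j$. Using $\sigma_i(2-\sigma_i)\le2b_i$, $\sigma_j(2-\sigma_j)\le1$ and (18), we obtain

$$
\vartheta^2-\|\hat\theta_{j+1}\|^2\le2\Big(\pi_j^2+\sum_{i=k_*}^{j-1}b_i\pi_i^2\Big)\le\vartheta^2\Big(8h^2+2.42h^2\sum_{i=k_*}^{j-1}\frac1{b_i}\Big). \tag{19}
$$

By (16), $s_{k_*}\ge2h$ and $h\le1/200$,

$$
8h^2+2.42h^2\sum_{i=k_*}^{j-1}\frac1{s_i}\le8h^2+\frac{2.42(1+1.8h)}{3.6}<0.68 .
$$

It remains to bound the contribution to (19) that is not of the form $1/s_i$.

- *Part a).* If $s_i\le1$, then $b_i=s_i$. If $s_i>1$, then $b_i=2-s_i\ge s_j-s_i\ge1.8h(j-i)$, which also forces $j-i\le1/h$. These indices contribute at most $(2.42/1.8)\,h\,(1+\ln(1/h))<0.05$.
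- *Part b).* Here $1/b_i=1/s_i+1$. The additional contribution is $2.42h^2(j-k_*)<0.07$.

In both cases, the last factor in (19) is below $3/4$. Thus $\|\hat\theta_{j+1}\|>\vartheta/2>6$.

In part b), $\sigma_j<1$ always holds. By induction, (16) therefore applies for at least $1/(40h^2)$ steps from time $k_*$. Since $\ln(1+1.8h)\ge1.6h$,

$$
\sup_k\ \mu h\|x_k\|^2=\sup_k\frac{s_k}{h}\ge2(1+1.8h)^{1/(40h^2)}\ge e^{1/(25h)} .
$$

This proves b), because $\|z_0\|$ was arbitrarily small. In part a), the same induction gives a finite time $k_1$ with $s_{k_1}>2$ and $\|\hat\theta_{k_1}\|>6$.

**Step 6: Large amplitudes and openness.** Consider part a), and perturb the initial state in $\mathbb R^3$. Set $t_k=5\mu h^2y_k^2$. Since $y_k=(1-4h)^ky_0$, every sufficiently small perturbation satisfies

$$
s_{k_1}>2,\qquad \|\hat\theta_{k_1}\|>6,\qquad |y_{k_1}|\le\|z_{k_1}\|,\qquad \sum_{k\ge0}t_k\le\tfrac16 .
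$$

Because $(I-2J)^\top(I-2J)=5I$, the update is

$$
\hat\theta_{k+1}=\Pi_\Theta\big[\big((1-t_k)I-s_kv_kv_k^\top\big)\hat\theta_k\big].
$$

If $s_k>2$, the matrix in this update has singular values $1-t_k$ and $s_k+t_k-1>1$. An active projection lands on the boundary of $\Theta$, where the norm is at least $40$. Hence

$$
\|\hat\theta_{k+1}\|\ge\min\{40,(1-t_k)\|\hat\theta_k\|\}.
$$

We have $\prod_k(1-t_k)\ge5/6$. Induction with (16) now shows that $\|\hat\theta_k\|\ge5$, $s_k>2$ and $|y_k|\le\|z_k\|$ for all $k\ge k_1$. Thus $s_k$ grows by a factor of at least $1+1.8h$ at every step from $k_1$ on. This proves a). ∎

### A.6 Proof of Proposition 6

The model is $x_{k+1}=\theta x_k+u_k$. Let $s_k=\mu x_k^2$. The LQR gain satisfies $|\hat\theta+K_1(\hat\theta)|<1$, so

$$
\hat\theta_{k+1}=\Pi_\Theta[(1-s_k)\hat\theta_k],\qquad |x_{k+1}|\ge(|\hat\theta_k|-1)|x_k| .
$$

Fix $\ell\ge1$. The map $s_0\mapsto\max_{k\le\ell}s_k$ is continuous, vanishes at zero, and is at least $s_0$. Choose $s_0>0$ at which it equals $1/2$.

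Let $k\le\ell$, and suppose that $\hat\theta_j\ge4$ for all $j<k$. Then $s_{j+1}\ge9s_j$ for these $j$, so $\sum_{j<k}s_j\le s_k/8\le1/16$. This gives $\hat\theta_k\ge75/16$. By induction, $\hat\theta_k\ge75/16$ for all $k\le\ell$. Hence $s_\ell=1/2$ and $s_0\le9^{-\ell}/2$.

It follows that $\hat\theta_{\ell+1}>2.3$ and $s_{\ell+1}>2$. From then on, $|\hat\theta_k|$ is nondecreasing and $|x_{k+1}|\ge1.3|x_k|$. Since $\ell$ is arbitrary, the initial state can be made arbitrarily small. ∎
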